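\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}

\title{Deep Hedging with Networks of Linear Size}
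\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Buehler, Gonon, Teichmann and Wood proved that, on a finite probability space, neural network strategies come arbitrarily close to the optimal hedge under market frictions. Their theorem does not say how large the networks must be.

We show that, at any fixed accuracy relative to the size of the book, a hedging network need only be a constant factor larger than a network which simulates the market. The factor does not depend on the number of hedging instruments or of risk factors. The result holds on arbitrary probability spaces, for all law-invariant Lipschitz risk measures at once, and for non-convex, discontinuous costs such as fixed fees. Nothing is assumed about the optimal strategy. For diffusive prices with proportional and fixed costs, the factor is also independent of the number of trading dates.

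As an application we consider Black--Scholes markets driven by $D$ Gaussian shocks and claims with bounded mean square gradient. The worst-case network size for accuracy $\eps$ is $D^{\Theta(\eps^{-2})}$ as $D\to\infty$.
\end{abstract}

\maketitle

\noindent\textbf{Key words and phrases:} deep hedging, fixed transaction costs, risk measures, neural network approximation, high-dimensional stochastic control.\\
\textbf{MSC 2020 Classification: 91G60, 68T07, 93E20}

\section{Introduction}

A derivatives desk may have hundreds of hedging instruments at its disposal. Once every trade carries a fee, deciding which of them to touch is a combinatorial problem: with $d$ instruments there are $2^d$ subsets at each date. The decisions cannot be taken one instrument at a time, because risk is measured on the whole book.

The \emph{deep hedging} method of \cite{BGTW} leaves these decisions to neural networks. Its theoretical basis is \cite[Proposition~4.9]{BGTW}. Let $\pi(-Z)$ be the least risk that can be reached by hedging a liability $Z$, and let $\pi^M(-Z)$ be the least risk reached by networks of size $M$. The proposition states that $\pi^M(-Z)\to\pi(-Z)$ when the probability space is finite. Its proof approximates a good strategy scenario by scenario, which leaves open whether $M$ has to grow exponentially with the dimension of the market.

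We prove a bound which is linear in the size of the market. Suppose that networks of size $G$ simulate the market and reproduce prices, cost coefficients and the liability up to an error $\gamma$. Then, for a risk measure with Lipschitz constant $L$,
\begin{equation}\label{eq:intro}
0\le\pi^M(-Z)-\pi(-Z)\le L(\eps+2\gamma)\qquad\text{for all }M\ge C\,G.
\end{equation}
Here money is measured in units of the gross size of the book. The constant $C$ depends only on $\eps$, the number of trading dates and the shapes of the cost functions. The costs may be proportional, fixed or cross-asset, which are the three types listed in \cite[Section~2]{BGTW}.

The main step is to show that the exponentially many trades available at a date can be replaced by a list whose length does not depend on $d$. The list is computed from a bounded number of simulated scenarios.

We address three questions:
\begin{itemize}
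\item Section~\ref{subsec:main}: How large must a hedging network be when there are many instruments and risk factors? Theorem~\ref{thm:main} gives \eqref{eq:intro}.
\item Section~\ref{subsec:dates}: What happens under frequent rebalancing? Theorem~\ref{thm:dates} removes the dependence of $C$ on the number of dates, for diffusive prices with proportional and fixed costs.
\item Section~\ref{sec:examples}: Can one do better? Theorem~\ref{thm:sharp} gives upper and lower bounds with exponents of the same order in a Black--Scholes market. Proposition~\ref{prop:wild} shows that general upper semi-continuous costs can force exponential size.
\end{itemize}

The bound has limitations. In contrast to \cite{BGTW}, we require a law-invariant Lipschitz risk measure, costs of the form \eqref{eq:cost}, and constraints which are position limits. The constant $C$ is very large. It is exponential in a power of $1/\eps$ for a fixed number of dates, and doubly exponential in Theorem~\ref{thm:dates}. Thus \eqref{eq:intro} concerns growth in the dimension at fixed accuracy, and it is not polynomial in $1/\eps$. We make no claim about training by gradient descent.

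\subsection{Related literature}

Approximation of trading strategies by networks on general probability spaces is studied in \cite{BGR} for superhedging and in \cite{AS} for stochastic integrals. These are convergence results. The closest quantitative work we know is \cite{HFG}, which obtains the rate $N^{-1/2}$ for random feature policies of width $N$. It assumes a Lipschitz loss and a Fourier condition on the benchmark policy, which forces that policy to be Lipschitz. Fixed fees are therefore excluded. The rates in \cite{KLS} likewise assume regularity of the process to be approximated.

Bounds in terms of the model data alone are known for optimal stopping \cite{Gon}, for Markov decision processes with a finite action set \cite{JKK}, and for optimal switching \cite{YW}. They are polynomial in the state dimension and in $1/\eps$. Their constructions take a maximum over all actions, and in our problem the number of actions is exponential in $d$. First-order methods such as \cite{LZ} handle many decision variables but need convexity. We know of no earlier bound for hedging with fixed costs which is polynomial in $d$, even at fixed accuracy.

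Several of our tools are borrowed. Lemma~\ref{lem:sampling} is a version of the sparse sampling algorithm of Kearns, Mansour and Ng \cite{KMN}. Lemma~\ref{lem:list}, which we believe to be new, combines three classical ideas. These are Blackwell's approach to a target by best responses \cite{Bla}, the near-convexity of sums of many small sets \cite{AE} in the randomized form used in \cite{BLOPW}, and exhaustive guessing on a small sample \cite{AKK}. The removal of randomization in Proposition~\ref{prop:law} is an approximate purification in the spirit of \cite{AKRRW}. Freezing a Monte Carlo scheme inside a network follows \cite{GHJW}. Lower bounds through the VC dimension are standard, see for example \cite{Yar}.

\subsection{Outline}

Section~\ref{sec:setting} describes the market and the risk measures. Section~\ref{sec:lists} constructs the short lists of trades. Section~\ref{sec:networks} turns them into networks and proves the main results. Section~\ref{sec:examples} contains the application and the lower bounds.

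\section{Setting: A large book in a market with frictions}\label{sec:setting}

Let $(\Omega,\Fc,\P)$ be any probability space and let $0=t_0<\dots<t_n=T$ be the trading dates. The information arriving at $t_k$ is a random vector $I_k\in\R^{r_k}$. The history $I_{\le k}=(I_0,\dots,I_k)$ takes values in $\Ic_k=\R^{r_0+\dots+r_k}$ and generates $\Fc_k$. We put $I=I_{\le n}$ and $D=r_0+\dots+r_n$. The prices $S=(S^1,\dots,S^d)$ are adapted, and the liability $Z$ is $\Fc_n$-measurable.

We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, and $\|\cdot\|_p$ for the $L^p$ norm. The letter $\cc$ denotes absolute constants.

\subsubsection*{Trading strategies}
The set $\Hc$ consists of the adapted processes $\delta=(\delta_k)_{k<n}$ for which each $\delta_k^i$ lies in a given deterministic closed interval. These intervals contain $0$. By the choice of the unit of each instrument, they are contained in $[-1,1]$. We denote by $H$ the coordinatewise projection onto them. The trade at $t_k$ is $v_k=\delta_k-\delta_{k-1}$, where $\delta_{-1}=\delta_n=0$.

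\subsubsection*{Costs}
A \emph{shape} is a function $\phi\colon[-2,2]\to[0,2]$ which vanishes at $0$, is non-increasing on $[-2,0]$ and is non-decreasing on $[0,2]$. It need not be convex or continuous. Given shapes $\phi_1,\dots,\phi_s$, a trade $v$ at $t_k$ costs
\begin{equation}\label{eq:cost}
c_k(v)=\sum_{l=1}^s\Big(\sum_{i=1}^d p_k^{i,l}\phi_l(v^i)+\Big|\sum_{i=1}^d w_k^{i,l}v^i\Big|\Big),
\end{equation}
with adapted coefficients $p_k^{i,l}\ge0$ and $w_k^{i,l}\in\R$. This covers:
\begin{itemize}
\item proportional costs, $\phi(v)=|v|$, and other powers of the trade size;
\item fixed costs, $\phi(v)=1_{\{v\ne0\}}$ or $\phi(v)=1_{\{|v|\ge a\}}$ with $a>0$;
\item charges on the net Delta or Vega traded, through the last term.
\end{itemize}
Let $C_T(\delta)=\sum_{k=0}^nc_k(v_k)$ and $(\delta\cdot S)_T=\sum_{k<n}\delta_k\cdot(S_{k+1}-S_k)$. Summation by parts gives the terminal profit and loss in two forms:
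\begin{equation}\label{eq:PL}
\PL(\delta)=-Z+(\delta\cdot S)_T-C_T(\delta)=-Z-\sum_{k=0}^n\big(S_k\cdot v_k+c_k(v_k)\big).
\end{equation}

\subsubsection*{Units}
Collect the data $S_k^i,p_k^{i,l},w_k^{i,l}$ of instrument $i$ in a vector $Y^i$ with $\ell=(n+1)(2s+1)$ entries. We assume that there are $b_0,\dots,b_d>0$ with
\begin{equation}\label{eq:units}
\|Z\|_2\le b_0,\qquad \max_{j\le\ell}\|Y^i_j\|_2\le b_i\quad(1\le i\le d),\qquad\sum_{i=0}^db_i\le1.
\end{equation}
For square integrable data this only fixes the currency unit. Errors are thus measured as a fraction of the gross size of the book, position limits included. The $b_i$ may be very unequal.

\subsubsection*{Risk measures}
For $L\ge1$ let $\Rc_L$ be the class of real functionals $\rho$ of the law of an integrable random variable such that
\begin{equation}\label{eq:rho}
\rho(X')\le\rho(X)+L\,\E[(X-X')^+]
\end{equation}
for all integrable $X,X'$ on any common probability space. In particular $\rho$ is $L$-Lipschitz for the Wasserstein distance $\Wc_1$. As in \cite{BGTW}, put
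\[
\pi(-Z)=\inf_{\delta\in\Hc}\rho(\PL(\delta)).
\]
The indifference price of $Z$ is $\pi(-Z)-\pi(0)$.

\begin{example}
Every finite optimized certainty equivalent with a non-decreasing $L$-Lipschitz loss function belongs to $\Rc_L$. This includes expected shortfall at confidence level $\alpha$, with $L=1/(1-\alpha)$. If all P\&Ls are bounded by $B$, the entropic risk measure with parameter $\lambda$ is covered as well: its composition with truncation at $\pm B$ satisfies \eqref{eq:rho} with $L=e^{2\lambda B}$.
\end{example}

\section{Hedging with short lists of trades}\label{sec:lists}

Fix measurable \emph{successor maps} $(x,\xi)\mapsto x^\xi$ from $\Ic_k\times[0,1]$ to $\Ic_{k+1}$. We require that $x^\xi$ extends $x$, and that $(I_{\le k})^\xi$ has the law of $I_{\le k+1}$ when $\xi$ is uniform and independent of $I$. Auxiliary random variables such as $\xi$ are called \emph{seeds}. In this section $\E$ is the expectation over seeds.

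\subsection{Sampling scenarios}

Let $A$ be a finite set of actions and let $F\colon\Ic_n\times A^n\to[-1,1]$ be measurable. Put $V_n=F$ and, for $x\in\Ic_k$ and $u\in A^k$,
\[
Q_k(x,u,a)=\E[V_{k+1}(x^\xi,ua)],\qquad V_k(x,u)=\min_{a\in A}Q_k(x,u,a),
\]
where $ua$ is $u$ followed by $a$. By dynamic programming, $V_k(x,u)$ is the least expected value of $F$ over adapted continuations of $u$, when the path is continued from $x$. Likewise $Q_k(x,u,a)$ is the least value over continuations which start with $a$. Both minima are attained.

A \emph{list rule} of length $J$ and accuracy $\eta$ gives, for each $k<n$, a list $\Lc_k(x,u)\in A^J$ which depends measurably on $x$ and on a seed, and satisfies
\begin{equation}\label{eq:list}
\E\Big[\min_{a\in\Lc_k(x,u)}Q_k(x,u,a)\Big]\le V_k(x,u)+\eta\qquad\text{for all }x,u.
\end{equation}

Given a list rule and a branching number $N$, define random functions $\hat V_k$ backwards from $\hat V_n=F$. Draw independently a seed for $\Lc_k$, uniform seeds $\xi_1,\dots,\xi_N$, and copies $\hat V_{k+1}^1,\dots,\hat V_{k+1}^N$ of $\hat V_{k+1}$. Put
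\[
\hat Q_k(x,u,a)=\frac1N\sum_{j=1}^N\hat V^j_{k+1}(x^{\xi_j},ua).
\]
Let $\hat a_k(x,u)$ be the first minimizer of $\hat Q_k(x,u,\cdot)$ in $\Lc_k(x,u)$, and let $\hat V_k(x,u)$ be the minimum. The successor seeds define a tree of scenarios rooted at $x$, with $N^{n-k}$ leaves. This tree does not depend on $F$ or on the actions.

\begin{lemma}\label{lem:sampling}
If $N\ge2\eta^{-2}\log(2J)$, then for all $k<n$, $x$ and $u$,
\[
\E\big[Q_k(x,u,\hat a_k(x,u))\big]\le V_k(x,u)+4n\eta.
\]
\end{lemma}

\begin{proof}
Let $\beta_k=\sup_{x,u}|\E\hat V_k(x,u)-V_k(x,u)|$, so that $\beta_n=0$. Fix $x,u$ and condition on the list. For each entry $a$, the estimate $\hat Q_k(x,u,a)$ is an average of $N$ independent variables in $[-1,1]$. Their common mean is within $\beta_{k+1}$ of $Q_k(x,u,a)$. The maximal form of Hoeffding's inequality gives
\[
\E\max_{a\in\Lc_k}|\hat Q_k-Q_k|\le\beta_{k+1}+\sqrt{2\log(2J)/N}\le\beta_{k+1}+\eta.
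\]
Together with \eqref{eq:list} this yields $\beta_k\le\beta_{k+1}+2\eta$. Hence $\beta_{k+1}\le2(n-1)\eta$. Finally,
\[
Q_k(x,u,\hat a_k)\le\min_{a\in\Lc_k}Q_k+2\max_{a\in\Lc_k}|\hat Q_k-Q_k|,
\]
and the right side has expectation at most $V_k+\eta+2(2n-1)\eta$.
\end{proof}

\subsection{Lists whose length does not depend on the number of instruments}\label{subsec:list}

Let $K\subset\R$ have $\nu\ge2$ elements. An \emph{exposure table} is a family of measurable maps
\[
g^i\colon\Ic_n\times K^n\to\R^q,\qquad|g^i|\le b_i,\qquad i=0,\dots,d,
\]
where $b_i>0$ and $\sum_ib_i\le1$. Let $\Lip$ be the set of functions on $[-1,1]^q$ which vanish at $0$ and are $1$-Lipschitz for $|\cdot|_\infty$, hence also for $|\cdot|$. For $\Phi\in\Lip$ consider the problem
\begin{equation}\label{eq:aggregate}
A=K^{d+1},\qquad F(x,u)=\Phi\Big(\sum_{i=0}^dg^i(x,u^i)\Big).
\end{equation}

We shall reproduce the total exposure of the small instruments by letting each of them maximize its own value under one of a few pricing kernels. The kernels may be complicated. However, the first action can be found from their values on a scenario tree, and these values can be guessed.

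Given $\eta\in(0,1)$, put
\begin{equation}\label{eq:parameters}
R=\lceil9\eta^{-2}\rceil,\qquad N_0=\lceil128n^2R^2\log(2\nu)\rceil,\qquad J=\nu^R(8Rq+1)^{qRN_0^n}.
\end{equation}
Call $i$ \emph{large} if $b_i>1/R$, and \emph{small} otherwise. There are fewer than $R$ large indices. Let $\Gamma$ be the set of points of $(4Rq)^{-1}\mathbb Z^q$ in the closed Euclidean unit ball.

The seed of $\Lc_k(x,u)$ defines $R$ scenario trees rooted at $x$, with branching number $N_0$, and a uniform label $j(i)\in\{1,\dots,R\}$ for each small $i$. All trees and labels are independent. A \emph{guess} assigns an element of $K$ to each large index and an element of $\Gamma$ to each leaf of each tree. Every guess produces one entry of the list:
\begin{itemize}
\item A large $i$ takes the action guessed for it.
\item A small $i$ takes the action $\hat a_k(x,u^i)$ of Lemma~\ref{lem:sampling}, computed on tree $j(i)$ with action set $K$ and with all of $K$ as the list. The objective at a leaf with scenario $\bar x$ and guessed value $\lambda$ is $-\lambda\cdot g^i(\bar x,\cdot)/b_i$.
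\end{itemize}
There are at most $J$ guesses. We repeat entries to obtain length $J$.

\begin{lemma}\label{lem:list}
For every $\Phi\in\Lip$, this list rule has accuracy $\eta$ for the problem \eqref{eq:aggregate}.
\end{lemma}

\begin{proof}
Fix $k,x,u$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the $\R^q$-valued $L^2$ space of the path continued from $x$. For an adapted continuation $\theta$ of $u^i$, write $g^i(\theta)$ for the function $\bar x\mapsto g^i(\bar x,\theta(\bar x))$. Let $\delta^*$ be an optimal continuation of $u$ and put
\[
X^*=\sum_{i\text{ small}}g^i(\delta^{*i}).
\]

We construct kernels $\lambda_j$ and continuations $\theta_j^i$ for $j=1,\dots,R$. Write
\[
X_j=\sum_{i\text{ small}}g^i(\theta^i_j),\qquad U_0=0,\qquad U_j=U_{j-1}+X^*-X_j.
\]
Pointwise we have $|X^*-X_j|\le2$ and $|U_{j-1}|\le2R$. Let $\lambda_j$ be $U_{j-1}/(2R)$, rounded coordinatewise towards zero to the lattice. Then $\lambda_j$ takes values in $\Gamma$ and
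\begin{equation}\label{eq:roundlambda}
|\lambda_j-U_{j-1}/(2R)|\le1/(4R).
\end{equation}
For small $i$, consider the one-instrument problem with objective $-\lambda_j\cdot g^i/b_i$. Let $\theta_j^i$ start with the action that the sampling procedure chooses on tree $j$, and let it continue optimally for this problem.

The kernel $\lambda_j$ is determined by the finitely many actions chosen on trees $1,\dots,j-1$. It is therefore independent of tree $j$. Let $\E_j$ denote expectation over tree $j$ alone. We apply Lemma~\ref{lem:sampling} with accuracy $1/(8nR)$, as the choice of $N_0$ allows. Since $\delta^{*i}$ is a competitor in the one-instrument problem,
\[
\E_j\langle\lambda_j,g^i(\delta^{*i})-g^i(\theta_j^i)\rangle\le b_i/(2R).
\]
Summing over the small $i$ and using \eqref{eq:roundlambda}, we get
\[
\E_j\langle U_{j-1},X^*-X_j\rangle\le2R\Big(\frac1{2R}+\frac2{4R}\Big)=2.
\]
Thus $\E\|U_j\|^2\le\E\|U_{j-1}\|^2+8$, and so
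\[
\E\Big\|X^*-\frac1R\sum_{j=1}^RX_j\Big\|^2=\frac{\E\|U_R\|^2}{R^2}\le\frac8R.
\]

Define a continuation $\theta$ of $u$ by $\theta^i=\delta^{*i}$ for large $i$ and $\theta^i=\theta^i_{j(i)}$ for small $i$. Given the trees, the functions $g^i(\theta^i)$ with $i$ small are independent random elements of $L^2$. Their sum has mean $R^{-1}\sum_jX_j$ and variance at most $\sum_{i\text{ small}}b_i^2\le1/R$. Hence
\[
\E\Big\|\sum_{i=0}^dg^i(\theta^i)-\sum_{i=0}^dg^i(\delta^{*i})\Big\|^2\le\frac9R\le\eta^2.
\]
As $\Phi$ is $1$-Lipschitz, the first action $\theta_k$ satisfies $\E Q_k(x,u,\theta_k)\le V_k(x,u)+\eta$.

This action belongs to the list. It is produced by the guess which assigns $\delta_k^{*i}$ to each large $i$, and the values of $\lambda_j$ to the leaves of tree $j$.
\end{proof}

\section{Approximating hedging strategies by networks of linear size}\label{sec:networks}

\subsection{Networks and market generators}

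A \emph{network} is a layered feed forward network as in \cite[Definition~4.1]{BGTW}. Its activation function is $y\mapsto y^+$, the one used in the experiments there. Its \emph{size} is the number of non-zero entries of its matrices and bias vectors. Let $\Hc_M$ be the set of strategies $\delta_k=F_k(I_{\le k})$ in which each $F_k$ is a network of size at most $M$, and put
\[
\pi^M(-Z)=\inf_{\delta\in\Hc_M}\rho(\PL(H\circ\delta)).
\]
The networks of \cite{BGTW} also receive $\delta_{k-1}$ as an input. This can only improve our upper bounds, and it does not affect our lower bounds, which have $n=1$.

\begin{definition}\label{def:generator}
A \emph{generator} of size $G\ge D+d$ and error $\gamma$ consists of the following.
\begin{itemize}
\item[(i)] \emph{Simulators.} For $k<n$ and $\xi\in[0,1]$, a network $\Psi_k^\xi\colon\Ic_k\to\Ic_n$ of size at most $G$ with at most $G/D$ layers. The path $\Psi_k^\xi(x)$ extends $x$ and is measurable in $(\xi,x)$. For an independent uniform $\xi$, the path $\Psi_k^\xi(I_{\le k})$ has the law of $I$.
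\item[(ii)] \emph{Data.} A network of size at most $G$ which maps $I$ to $(\tilde Z,\tilde Y^1,\dots,\tilde Y^d)$, where
\[
\E|Z-\tilde Z|+2\sum_{i=1}^d\E|Y^i-\tilde Y^i|_1\le\gamma.
\]
\end{itemize}
\end{definition}

From now on the successor $x^\xi$ is the initial segment of $\Psi_k^\xi(x)$ in $\Ic_{k+1}$.

\begin{example}
If the $I_k$ are the independent shocks driving a model, then $\Psi_k^\xi$ only appends constants. It has one layer and size at most $D$. If the $I_k$ are the states of an Euler scheme whose coefficients are networks, then $\Psi_k^\xi$ runs the scheme with frozen noise. If $\Omega$ is finite, interpolation gives a generator with $\gamma=0$.
\end{example}

We use the identity $y=y^+-(-y)^+$ in two ways. It carries a number through one layer with $O(1)$ weights. It also allows networks to be composed so that their sizes add, up to an absolute factor.

The procedures of Section~\ref{sec:lists} are discontinuous, so we need a notion of limit. Call a map \emph{$M$-representable} if there is a sequence of networks of size at most $M$ which, at each point, is eventually equal to the map. A \emph{circuit} is a finite acyclic arrangement of three kinds of gates: affine functions, comparisons $y\mapsto1_{\{y>0\}}$, and selections $(\chi,y)\mapsto\chi y$ in which $\chi$ is the output of a comparison.

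\begin{lemma}\label{lem:circuit}
A circuit of depth $\Delta$ with at most $W$ inputs, gates and wires computes a $\cc W\Delta$-representable map.
\end{lemma}

\begin{proof}
Replace each comparison by $(ty)^+-(ty-1)^+$ and each selection by
\[
(y-t(1-\chi))^+-(-y-t(1-\chi))^+.
\]
For a fixed input, induction over the gates shows that every gate has its exact value once $t$ is large. To obtain a layered network, carry each value forward until it is used. This takes $O(\Delta)$ weights per wire.
\end{proof}

\subsection{Reproducing the law of the exposure}

Consider an exposure table as in Section~\ref{subsec:list}. For an adapted $K^{d+1}$-valued strategy $\delta$, put
\[
X(\delta)=\sum_{i=0}^dg^i(I,\delta^i).
\]
A small network cannot in general approximate $\delta$ itself. The next result shows that it can approximate the law of $X(\delta)$. Wasserstein distances on $\R^q$ refer to $|\cdot|_\infty$.

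\begin{proposition}\label{prop:law}
Suppose that Definition~\ref{def:generator}(i) holds with $G\ge D+d$, and that a network of size at most $G$ computes $x\mapsto(g^i(x,a))_{i\le d,\,a\in K^n}$. Let $\eps\in(0,1)$. For every adapted $K^{d+1}$-valued $\delta$ there is an adapted $K^{d+1}$-valued $\hat\delta$ with
\[
\Wc_1\big(X(\hat\delta),X(\delta)\big)\le\eps
\]
such that each $\hat\delta_k$ is a $CG$-representable function of $I_{\le k}$. Here
\begin{equation}\label{eq:C}
\log C\le\big(2nq\,\eps^{-1}\log(2\nu)\big)^{\cc n}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\eta=1/\lceil9n^2/\eps\rceil$, $P=(2/\eta)^q$ and $\beta=\eta^2/(2P^2)$. We use the list rule of Lemma~\ref{lem:list} and the branching number $N=\lceil2\eta^{-2}\log(2J)\rceil$.

\emph{Step 1: A partition into small events.}
Let $I'$ be an independent copy of $I$. By Fubini's theorem, Lebesgue almost every $e_k\in\Ic_k$ satisfies
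\[
\P[e_k\cdot I_{\le k}=e_k\cdot I'_{\le k},\ I_{\le k}\ne I'_{\le k}]=0.
\]
Fix such $e_k$ and put $y_k=e_k\cdot I_{\le k}$. Then $I_{\le k}$ is almost surely constant on each event $\{y_k=y\}$ of positive probability.

Call a value of $y_k$ \emph{heavy} if it has probability greater than $\beta$. Let $\tau$ be the first $k<n$ at which $y_k$ is not heavy, and let $\tau=n$ if there is none. After changing $\delta$ on a null set, $\delta_k$ is given on $\{\tau>k\}$ by a lookup table for the fewer than $1/\beta$ heavy values of $y_k$.

For $k<n$, the measure $\P[\tau=k,\ y_k\in\cdot\,]$ has no atom of mass greater than $\beta$. So $\R$ splits into at most $1+1/\beta$ intervals of mass at most $2\beta$. This partitions $\{\tau<n\}$ into at most $n(1+1/\beta)$ \emph{cells} of probability at most $2\beta$. Each cell has the form $\{\tau=k,\ y_k\in\text{interval}\}$ and belongs to the corresponding $\Fc_k$.

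\emph{Step 2: One test function.}
For $\Phi\in\Lip$ put
\[
\Phi_\eta(y)=\min\big\{\Phi(z)+|y-z|_\infty:\ z\in\eta\mathbb Z^q\cap[-1,1]^q\big\}.
\]
Then $\Phi_\eta\in\Lip$ and $\Phi\le\Phi_\eta\le\Phi+2\eta$. Consider \eqref{eq:aggregate} with $\Phi_\eta$. Define $\theta_k=\delta_k$ for $k<\tau$, and $\theta_k=\hat a_k(I_{\le k},\theta_{<k})$ for $k\ge\tau$, with fresh seeds at each date. By Lemmas~\ref{lem:sampling} and~\ref{lem:list},
\[
\E\big[\big(V_{k+1}(I_{\le k+1},\theta_{\le k})-V_k(I_{\le k},\theta_{<k})\big)1_{\{\tau\le k\}}\big]\le4n\eta,
\]
where the expectation is over $I$ and the seeds. We sum over $k$ and use that $V_k(I_{\le k},\delta_{<k})$ is a submartingale. This gives
\[
\E\Phi_\eta(X(\theta))\le\E V_\tau(I_{\le\tau},\delta_{<\tau})+4n^2\eta\le\E\Phi_\eta(X(\delta))+4n^2\eta.
\]
Freezing the seeds at a suitable value, we obtain an adapted strategy $\theta^\Phi$ which agrees with $\delta$ before $\tau$ and satisfies
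\begin{equation}\label{eq:test}
\E\Phi(X(\theta^\Phi))\le\E\Phi(X(\delta))+(4n^2+2)\eta.
\end{equation}

\emph{Step 3: All test functions.}
Let $\mathcal M$ be the convex hull of the laws of $X(\theta^\Phi)$, $\Phi\in\Lip$. The set $\Lip$ is convex and compact in the uniform norm. The function $\int\Phi\,d\mu-\E\Phi(X(\delta))$ on $\mathcal M\times\Lip$ is affine and continuous in each variable, where $\mathcal M$ has the weak topology. By the minimax theorem \cite{Sio}, the infimum over $\mu$ and the supremum over $\Phi$ commute. So \eqref{eq:test} and Kantorovich duality give a finite mixture $\mu\in\mathcal M$ within distance $(4n^2+3)\eta$ of the law of $X(\delta)$.

For each cell $B$, draw a strategy $\theta^B$ independently according to the weights of this mixture. Let $\hat\delta=\theta^B$ on $B$ and $\hat\delta=\delta$ on $\{\tau=n\}$. This strategy is adapted, because all $\theta^B$ agree with $\delta$ before $\tau$.

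Let $\hat\mu$ be the law of $X(\hat\delta)$ for given draws. For any Borel set $O$, the random number $\hat\mu(O)$ has mean $\mu(O)$ and variance at most $\sum_B\P[B]^2\le2\beta$. Partition $[-1,1]^q$ into $P$ cubes $O$ of side $\eta$. Matching as much mass as possible within each cube gives
\[
\E\,\Wc_1(\hat\mu,\mu)\le\eta+\sum_O\E|\hat\mu(O)-\mu(O)|\le\eta+P\sqrt{2\beta}=2\eta.
\]
Fix draws with $\Wc_1(\hat\mu,\mu)\le2\eta$. Then $\Wc_1(X(\hat\delta),X(\delta))\le(4n^2+5)\eta\le\eps$.

\emph{Step 4: Size.}
In this step $C$ denotes any quantity obeying a bound of the form \eqref{eq:C}. By \eqref{eq:parameters}, the numbers $(JN)^n$, $(\nu N_0)^n$, $R$, $P$ and $1/\beta$ are such quantities. To compute $\hat\delta_k$, we compute the strategy of every cell that is decided by date $k$, at all dates up to $k$, and then select the right one using $y_0,\dots,y_k$. This takes at most $C$ runs of the sampling procedure.

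One run visits at most $(n+1)(JN)^n$ pairs consisting of a node of its tree and a sequence of list indices. At an inner node it forms $J$ list entries, takes averages and finds a minimizer. A list entry requires, for each small $i$, a backward induction over at most $(n+1)(\nu N_0)^n$ pairs. The guesses are constants, so the products $\lambda\cdot g^i$ are affine operations. At a leaf the run looks up each $g^i(\bar x,u^i)$ among $\nu^n$ table entries, sums over $i$ and evaluates $\Phi_\eta$.

Minima, minimizers and lookups are built from comparisons, selections and affine gates. The instruments are processed in parallel, and each sum over $i$ takes one affine gate per coordinate. Hence $\hat\delta_k$ is computed by a circuit with at most $Cd$ inputs, gates and wires, and of depth at most $C$. Its inputs are $y_0,\dots,y_k$ and the table at no more than $C$ scenarios.

These scenarios do not depend on any action. Each is obtained from some $I_{\le j}$, $j\le k$, by at most $n$ simulators with frozen seeds. We pad these chains to a common depth $O(nG/D)$ with the identity on $\R^D$, at a cost of $O(nG)$ weights each, and then apply the table network. That network may be assumed to have at most $G$ layers, since otherwise it is constant. So computing each $y_j$ and carrying it along also costs $O(nG)$ weights. Thus one network of size $CG$ supplies all inputs of the circuit. Lemma~\ref{lem:circuit} and $d\le G$ complete the proof.
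\end{proof}

\subsection{Optimal hedging}\label{subsec:main}

We return to the market of Section~\ref{sec:setting} and state the main result.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$. There is a constant $C$, depending only on $\eps$, $n$ and the shapes $\phi_1,\dots,\phi_s$, with the following property. Suppose that the market has a generator of size $G$ and error $\gamma$, and let $M\ge CG$. Then for every $\delta\in\Hc$ there is $\hat\delta\in\Hc_M$ such that
\[
\rho(\PL(H\circ\hat\delta))\le\rho(\PL(\delta))+L(\eps+2\gamma)\qquad\text{for all }L\ge1\text{ and }\rho\in\Rc_L.
\]
In particular, for every $\rho\in\Rc_L$,
\begin{equation}\label{eq:main}
0\le\pi^M(-Z)-\pi(-Z)\le L(\eps+2\gamma).
\end{equation}
If $v_*\in(0,1]$ is such that each shape varies by at most $\eps/(10\ell)$ on $(0,v_*]$ and on $[-v_*,0)$, one may take
\[
\log C\le\big(2ns\,\eps^{-1}\log(3/v_*)\big)^{\cc n}.
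\]
\end{theorem}

\begin{proof}
Put $\eta=\eps/(10\ell)$. A number $v_*$ as in the statement exists, because monotone functions have one-sided limits.

\emph{Step 1: Finitely many positions.}
Let $h=\eta v_*/2$ and $K=h\mathbb Z\cap[-1,1]$. Let $\delta'$ be $(1-\eta)\delta$, rounded coordinatewise towards zero to $K$. Then $\delta'\in\Hc$.

Let $v$ and $v'$ be corresponding trades of $\delta$ and $\delta'$ in one instrument. The rounding map is non-decreasing and fixes $0$. So either $v'=0$, or $v$ and $v'$ are non-zero with the same sign. Moreover
\[
|v'-v|\le3\eta,\qquad|v'|\le(1-\eta)|v|+\eta v_*\le\max(|v|,v_*).
\]
If $|v'|\le|v|$, then $\phi_l(v')\le\phi_l(v)$. Otherwise $0<|v|<|v'|\le v_*$, and $\phi_l(v')\le\phi_l(v)+\eta$. By \eqref{eq:PL} and \eqref{eq:units},
\begin{equation}\label{eq:round}
\E[(\PL(\delta)-\PL(\delta'))^+]\le3\eta\sum_{i=1}^d\E|Y^i|_1\le3\ell\eta.
\end{equation}

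\emph{Step 2: Bounded data.}
Truncate $\tilde Z$ at $\pm b_0/\eta$ and the entries of $\tilde Y^i$ at $\pm b_i/\eta$, keeping the notation. Truncation is $1$-Lipschitz. At level $b/\eta$ it changes a variable of $L^2$ norm at most $b$ by at most $\eta b$ in $L^1$. Let $\widetilde\PL$ be the last expression in \eqref{eq:PL}, formed with the truncated data. Trades and shapes are bounded by $2$, so for every $\theta\in\Hc$,
\begin{equation}\label{eq:data}
\E|\PL(\theta)-\widetilde\PL(\theta)|\le\E|Z-\tilde Z|+2\sum_{i=1}^d\E|Y^i-\tilde Y^i|_1\le\gamma+2\ell\eta.
\end{equation}

\emph{Step 3: The exposure table.}
Let $q=1+s(n+1)$ and $B=2\ell/\eta$. Put $g^0=B^{-1}(-\tilde Z,0)$; the action of index $0$ plays no role. For $i\ge1$ and $a\in K^n$, project $a$ onto the position limits of instrument $i$, and let $v_0,\dots,v_n$ be the resulting trades. Put
\[
g^i(\cdot,a)=\frac1B\Big(-\sum_k\Big(\tilde S_k^iv_k+\sum_l\tilde p_k^{i,l}\phi_l(v_k)\Big),\ \big(\tilde w_k^{i,l}v_k\big)_{k,l}\Big).
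\]
Then $|g^i|\le b_i$. The table is linear in the truncated data, so it is computed by a network of size $O(G+d\ell q\nu^n)$, where $\nu=|K|$. For every $K^{d+1}$-valued strategy $\theta$,
\[
\widetilde\PL(H\circ\theta)=B\Big(X_0(\theta)-\sum_{k,l}|X_{k,l}(\theta)|\Big),
\]
where $X_0$ and $X_{k,l}$ are the coordinates of $X$. This is a $Bq$-Lipschitz function of $X(\theta)$. Proposition~\ref{prop:law}, with accuracy $\eta/(Bq)$, gives a $CG$-representable strategy $\theta$ such that
\begin{equation}\label{eq:match}
\Wc_1\big(\widetilde\PL(H\circ\theta),\widetilde\PL(\delta')\big)\le\eta.
\end{equation}
The stated bound on $C$ follows from \eqref{eq:C} and $\nu\le1+2/h$.

\emph{Step 4: Conclusion.}
All P\&Ls are dominated by the integrable variable $|Z|+2\sum_i|Y^i|_1$. The networks representing $\theta$ are eventually equal to it at each point. By dominated convergence, some $\hat\delta\in\Hc_M$ satisfies
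\[
\E|\PL(H\circ\hat\delta)-\PL(H\circ\theta)|\le\eta.
\]
Now apply \eqref{eq:rho} to this estimate, to \eqref{eq:round}, to \eqref{eq:match} and twice to \eqref{eq:data}. The total loss is at most
\[
L\big(2\eta+3\ell\eta+2\gamma+4\ell\eta\big)\le L(\eps+2\gamma).\qedhere
\]
\end{proof}

\begin{remark}
The bound \eqref{eq:main} also holds with $Z=0$. Hence the network price $\pi^M(-Z)-\pi^M(0)$ is within $L(\eps+2\gamma)$ of the indifference price.
\end{remark}

\begin{remark}
Proposition~4.9 of \cite{BGTW} is stated for bounded activation functions. Theorem~\ref{thm:main} remains true, with the same size, if the hedging networks use the bounded activation $\sigma(y)=\min(1,y^+)$. Indeed $y^+=t\sigma(y/t)$ for all large $t$, so Step~4 applies again.
\end{remark}

\subsection{Extension to many trading dates}\label{subsec:dates}

A bid/ask spread makes frequent trading expensive, and this allows us to remove the dependence on $n$. In this subsection the position limits do not depend on $k$, the prices are positive, and
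\begin{equation}\label{eq:propfixed}
c_k(v)=\sum_{i=1}^d\big(\kappa_iS_k^i|v^i|+f_i1_{\{v^i\ne0\}}\big),
\end{equation}
with constants $f_i\ge0$ and $0<\kappa\le\kappa_i\le1$. We assume that, for some $\Lambda\ge1$,
\begin{equation}\label{eq:diffusive}
\|\log(S_k^i/S_j^i)\|_8\le\Lambda\sqrt{|k-j|/n},\qquad\|(\theta\cdot S^i)_T\|_2\le\Lambda b_i
\end{equation}
for all $i,j,k$ and all adapted scalar $\theta$ with $|\theta|\le1$. We also require
\begin{equation}\label{eq:jensen}
\rho(X)\ge\rho(0)-\E[X].
\end{equation}
For optimized certainty equivalents, \eqref{eq:jensen} follows from Jensen's inequality.

\begin{theorem}\label{thm:dates}
Let $\rho\in\Rc_L$ and $\eps\in(0,1)$, and assume \eqref{eq:propfixed}--\eqref{eq:jensen}. If the market has a generator of size $G$ and error $\gamma$, then \eqref{eq:main} holds for all $M\ge CG$, where
\[
C=\exp\exp\big((2L\Lambda/(\kappa\eps))^{\cc}\big).
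\]
In particular, $C$ does not depend on $n$, $d$ or $D$.
\end{theorem}

\begin{proof}
Since $0\in\Hc$, the infimum defining $\pi(-Z)$ may be restricted to strategies with $\rho(\PL(\delta))\le\rho(-Z)$. As $\rho(-Z)\le\rho(0)+L$, it follows from \eqref{eq:jensen}, \eqref{eq:units} and \eqref{eq:diffusive} that these satisfy
\[
\E C_T(\delta)\le L+1+\Lambda.
\]

Let $\vartheta\in(0,1)$ and $n_0<n$, and put $k_j=\lceil jn/n_0\rceil$ for $0\le j\le n_0$. Define $\bar\delta_k=\delta_{k_j}$ for $k_j\le k<k_{j+1}$. Then $\bar\delta\in\Hc$. This strategy postpones the trades of the dates $k_{j-1}<k\le k_j$ to $k_j$ and merges them. In particular it pays no more fixed fees than $\delta$.

Let $E_i$ be the event that $|S^i_{k_j}/S^i_k-1|>\vartheta$ for some $j$ and some $k_{j-1}<k\le k_j$. Each block has length at most $2n/n_0$. Bisect a block repeatedly. By \eqref{eq:diffusive}, the largest increment of $\log S^i$ at the $m$th level has $L^8$ norm at most $\cc\Lambda n_0^{-1/2}2^{m/8-m/2}$. Summing over $m$, we see that the oscillation of $\log S^i$ on the block has $L^8$ norm at most $\cc\Lambda n_0^{-1/2}$. On $E_i$ one of these $n_0$ oscillations exceeds $\vartheta/2$. Therefore
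\[
\P[E_i]\le\cc(\Lambda/\vartheta)^8n_0^{-3}.
\]

Consider the contribution of instrument $i$ to $\PL(\delta)-\PL(\bar\delta)$. Outside $E_i$, the last form of \eqref{eq:PL} and the triangle inequality bound it by
\[
(1+\kappa_i)\vartheta\sum_kS_k^i|v_k^i|\le\frac{2\vartheta}\kappa\sum_k\kappa_iS_k^i|v_k^i|.
\]
On $E_i$ it is at most
\[
|(\delta^i\cdot S^i)_T|+|(\bar\delta^i\cdot S^i)_T|+2\sum_{j=0}^{n_0}S^i_{k_j},
\]
which has $L^2$ norm at most $6\Lambda n_0b_i$. The Cauchy--Schwarz inequality and summation over $i$ give
\[
\E[(\PL(\delta)-\PL(\bar\delta))^+]\le\frac{2\vartheta}\kappa(L+1+\Lambda)+\cc\Lambda^5\vartheta^{-4}n_0^{-1/2}.
\]
Choose $\vartheta$ and then $n_0$ so that each term is at most $\eps/4$. This is possible with $n_0\le(2L\Lambda/(\kappa\eps))^{\cc}$. If $n\le n_0$, Theorem~\ref{thm:main} applies directly. Otherwise, trading only at the dates $k_j$ raises the optimal risk by at most $L\eps/2$.

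The market restricted to these dates is again of the form of Section~\ref{sec:setting}, with the information grouped in blocks. It inherits a generator of size $G$ and error $\gamma$. We apply Theorem~\ref{thm:main} to it with accuracy $\eps/2$. Its network strategies extend to all dates, with the same size and the same P\&L, by using the network of date $k_j$ until the next date $k_{j+1}$. For the two shapes in \eqref{eq:propfixed} one may take $v_*$ proportional to $\eps/n_0$, which gives the stated constant.
\end{proof}

\section{Examples and lower bounds}\label{sec:examples}

Let $\clip$ denote truncation to $[-1,1]$. Both lower bounds use the following count.

\begin{lemma}\label{lem:count}
The scalar networks on $\R^r$ of size at most $M$, of arbitrary depth and with arbitrary real weights, have pseudo-dimension at most $\cc(M+r)^4$. For every $a\in(0,1)$ and every probability measure on $\R^r$, their truncations $\clip F$ are covered by at most $\exp(\cc(M+r)^4\log(2/a))$ balls of radius $a$ in $L^1$.
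\end{lemma}

\begin{proof}
Delete the hidden nodes whose incoming weights and bias all vanish. At most $M$ nodes remain. So all these networks are instances of one fully connected acyclic architecture with $M$ hidden nodes. It has $O((M+r)^2)$ parameters and is evaluated with $O((M+r)^2)$ arithmetic operations and comparisons.

A class of indicator functions with $W$ parameters which is evaluated with $t$ such operations has VC dimension at most $4W(t+2)$ \cite[Theorem~8.4]{AB}. Applied to subgraphs, this gives the first claim. By Haussler's theorem \cite[Theorem~18.4]{AB}, a $[0,1]$-valued class of pseudo-dimension $V$ has $L^1$ packing numbers at most $e(V+1)(2e/a)^V$ at scale $a$. This gives the second claim.
\end{proof}

\subsection{The growth exponent in a Black--Scholes market}

Let $I_0,\dots,I_n$ be independent standard Gaussian vectors in $\R^r$, and let
\[
S_k^i=S_0^i\exp\Big(n^{-1/2}\sum_{j=1}^k\sigma_i\cdot I_j-\frac{k|\sigma_i|^2}{2n}\Big),\qquad|\sigma_i|\le1,
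\]
with constants $S_0^i>0$. The correlations are arbitrary. Positions lie in $[-1,1]$ and costs are given by \eqref{eq:propfixed}. The liability is any weakly differentiable function of $I$ with
\[
\E|\nabla Z|^2\le1,\qquad\|Z\|_2+\sum_{i=1}^d\max(2S_0^i,f_i)<1.
\]
We take for $\rho$ the $50\%$ expected shortfall, as in \cite[Section~5.2]{BGTW}:
\begin{equation}\label{eq:ES}
\rho(X)=\min_w\big\{w+2\E[(-X-w)^+]\big\}=\min_w\E|X+w|-\E X.
\end{equation}
It belongs to $\Rc_2$. Let $M(D,\eps)$ be the least $M$ such that $\pi^M(-Z)-\pi(-Z)\le\eps$ for all these markets with $r(n+1)\le D$ and $d\le D$.

\begin{theorem}\label{thm:sharp}
There are absolute constants $\cc_1,\cc_2,\kappa_0,\eps_0>0$ such that, for $0<\kappa\le\kappa_0$ and $0<\eps\le\eps_0$,
\[
\frac{\cc_1}{\eps^2}\le\liminf_{D\to\infty}\frac{\log M(D,\eps)}{\log D}\le\limsup_{D\to\infty}\frac{\log M(D,\eps)}{\log D}\le\frac{\cc_2}{\eps^2}.
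\]
\end{theorem}

\begin{proof}
\emph{Step 1: Upper bound.}
Here $C$ may depend on $\eps$ and $\kappa$. Conditions \eqref{eq:units} and \eqref{eq:diffusive} hold with $b_i=\max(2S_0^i,f_i)$ and $\Lambda=3$. The simulators only append constants, so it remains to build the data network.

Let $m=\lceil(16/\eps)^2\rceil$ and let $Z_m$ be the Hermite expansion of $Z$ up to degree $m$. The component of degree $j$ contributes $j$ times its squared norm to $\E|\nabla Z|^2$. Hence $\|Z-Z_m\|_2\le m^{-1/2}\le\eps/16$. The polynomial $Z_m$ has at most $(D+1)^m$ monomials, and the absolute values of their coefficients sum to at most $CD^m$.

Multiplication on $[-B,B]^2$, $B\ge2$, is approximated within $\vartheta$ by a network of size $O(\log(B/\vartheta))$; this is \cite[Proposition~3]{Yar} after rescaling. Truncating the variables at $\pm1/\vartheta$ changes a monomial of degree at most $m$ by at most $C\vartheta$ in $L^1$. Taking $\vartheta$ to be a small multiple of $D^{-m}$, we approximate $Z_m$ within $\eps/32$ in $L^1$ by a network of size $CD^m\log D$ and depth $C\log D$.

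Each $\log(S_k^i/S_0^i)$ is affine in $I$, and is Gaussian with mean and variance bounded by $1$ in absolute value. Interpolate the exponential linearly with mesh $\sqrt\vartheta$ on $|y|\le\cc\sqrt{\log(2/\vartheta)}$, and extend it by constants. This approximates $S_k^i$ within $\cc\vartheta S_0^i$ in $L^1$, using $O(D+1/\vartheta)$ weights. Take $\vartheta$ to be a small multiple of $\eps/n$. Then all prices and cost coefficients together contribute at most $\eps/32$ to $\gamma$, and they need at most $CD^3$ weights, including the padding to a common depth.

We have a generator of size $CD^{m+1}$ and error $\eps/8$. Theorem~\ref{thm:dates}, with accuracy $\eps/4$ and $L=2$, gives $M(D,\eps)\le CD^{m+1}$.

\emph{Step 2: A function which small networks cannot approximate.}
Now let $m\ge5$ be any integer, and let $r\ge m^2$ and $N=\binom rm$. For a standard Gaussian vector $\alpha\in\R^N$ put
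\[
P_\alpha(x)=N^{-1/2}\sum_{|A|=m}\alpha_Ax^A,\qquad x^A=\prod_{j\in A}x_j,\quad A\subset\{1,\dots,r\}.
\]
Norms in this step refer to the law of $I_0$. For fixed $x$, the variable $P_\alpha(x)$ is centred Gaussian with variance $\varsigma(x)=N^{-1}\sum_A(x^A)^2$. We have $\E\varsigma(I_0)=1$. For independent uniform $m$-subsets $A,A'$,
\[
\E\varsigma(I_0)^2=\E3^{|A\cap A'|}\le\sum_{j=0}^m\binom mj2^j(m/r)^j\le e^2.
\]
The Paley--Zygmund inequality gives $\P[\varsigma(I_0)\ge1/2]\ge1/(4e^2)$. Since $\clip P_\alpha(x)$ is symmetric, there is an absolute $\cc_0\in(0,1)$ such that, for every bounded measurable $g$,
\[
\E_\alpha\|\clip P_\alpha-g\|_1\ge\E_\alpha\|\clip P_\alpha\|_1\ge3\cc_0.
\]
The map $\alpha\mapsto\|\clip P_\alpha-g\|_1$ is $N^{-1/2}$-Lipschitz. By Gaussian concentration, it is at most $2\cc_0$ with probability at most $\exp(-\cc_0^2N/2)$.

Let $M=\lfloor r^{m/5}\rfloor$. For fixed $m$ we have $(M+r)^4=o(N)$ as $r\to\infty$. Also $\P[|\alpha|^2\le4N]\ge3/4$. Take a union bound over the centres of the balls of radius $\cc_0$ in Lemma~\ref{lem:count}. For large $r$ we obtain $\alpha$ with $|\alpha|^2\le4N$ and
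\begin{equation}\label{eq:far}
\|\clip P_\alpha-\clip F\|_1\ge\cc_0\quad\text{for every network $F$ of size at most $M$.}
\end{equation}

\emph{Step 3: Lower bound.}
Take $n=d=1$, $r=\lfloor D/2\rfloor$, $S_0=1/4$, $|\sigma_1|=1$, $\kappa_1=\kappa$ and $f_1=0$. Put
\[
\Delta=S_1-S_0,\qquad\psi=\frac{\clip P_\alpha(I_0)}{2\sqrt m},\qquad Z=\psi\Delta.
\]
Then $\E|\nabla\psi|^2\le|\alpha|^2/(4N)\le1$ and $|\psi|\le1/2$. Hence
\[
\E|\nabla Z|^2\le\E\Delta^2+\tfrac14\E S_1^2<1,\qquad\|Z\|_2<\tfrac12,
\]
and the market belongs to our class.

The strategy $\delta_0=\psi$ has P\&L equal to $-\kappa|\psi|(S_0+S_1)$. Therefore $\pi(-Z)\le\kappa/(2\sqrt m)$.

For centred $X$ we have $|w|\le\E|X+w|$, so \eqref{eq:ES} gives $\rho(X)\ge\E|X|/2$. Let $\delta_0=\clip F(I_0)$ with $F$ of size at most $M$. Dropping the costs, we get
\[
\rho(\PL(\delta))\ge\tfrac12\E|\Delta|\,\|\delta_0-\psi\|_1\ge\frac{\E|\Delta|}{4\sqrt m}\,\|\clip(2\sqrt mF)-\clip P_\alpha\|_1\ge\frac{\cc_0\E|\Delta|}{4\sqrt m},
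\]
where the last step is \eqref{eq:far}. Put $\kappa_0=\cc_0\E|\Delta|/4$. For $\kappa\le\kappa_0$ it follows that
\[
\pi^M(-Z)-\pi(-Z)\ge\kappa_0/(2\sqrt m).
\]
Choose $m=\lfloor(\kappa_0/(4\eps))^2\rfloor$, which is at least $5$ for small $\eps$. Then $M(D,\eps)>\lfloor D/2\rfloor^{m/5}$ for all large $D$.
\end{proof}

\begin{remark}
The exponent $\eps^{-2}$ comes entirely from describing the liability. For a basket or Asian call on $S$ with coefficients in $[-1,1]$, Step~1 gives a generator of size $CD^3$. The hedging networks then have size $CD^3$ as well, with an exponent that does not depend on the accuracy.
\end{remark}

\subsection{Costs without structure}

The convergence theorem of \cite{BGTW} allows every non-negative upper semi-continuous cost with $c_k(0)=0$. We finish by showing that Theorem~\ref{thm:main} cannot hold in that generality, even on a finite probability space with linear prices.

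\begin{proposition}\label{prop:wild}
Let $n=1$, $Z=0$, $\rho(X)=-\E X$ and $c_1=0$, with positions in $[-1,1]^d$. Let $I_0,I_1$ be independent and uniform on $\{-1,1\}^d$, and put $S_0=0$ and $S_1=(I_0+2I_1)/(3d)$. For all large $d$ there is a deterministic upper semi-continuous cost with $0\le c_0(v)\le|v|_1/(3d)$ such that
\[
\pi^M(0)-\pi(0)\ge1/15\qquad\text{for all }M\le e^{d/80}.
\]
\end{proposition}

\begin{proof}
Let $\chi(z)$, $z\in\{-1,1\}^d$, be independent fair bits, and put
\[
c_0(v)=\frac{|v|_1}{3d}\max\{\chi(z):\ z^iv^i\ge0\text{ for all }i\}.
\]
This function is upper semi-continuous. For given $\chi$,
\[
3\E\PL(\delta)=\E[\delta_0\cdot I_0/d-3c_0(\delta_0)].
\]

With probability at least $1/2$, all but a fraction $2^{1-d}$ of the vertices have a neighbour $z$ with $\chi(z)=0$. Hold such a neighbour of $I_0$ if there is one, and hold $0$ otherwise. This gives $3\E\PL\ge(1-2/d)(1-2^{1-d})\ge0.95$ for large $d$.

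Next fix a map $\zeta\colon\{-1,1\}^d\to\{-1,1\}^d$. Let $u(x)$ be the fraction of coordinates in which $\zeta(x)$ and $x$ agree. By Hoeffding's inequality,
\[
p_z:=\P[\zeta(I_0)=z,\ u(I_0)>2/3]\le e^{-d/18}.
\]
Every strategy whose sign vector is $\zeta(I_0)$, with zero counted as positive, satisfies
\[
3\E\PL(\delta)\le\E\big[u(I_0)\big(1-\chi(\zeta(I_0))\big)\big]\le\tfrac23\Big(1-\sum_zp_z\Big)+\sum_zp_z(1-\chi(z)).
\]
The right side has mean at most $2/3$ over $\chi$, and $\sum_zp_z^2\le e^{-d/18}$. By Hoeffding's inequality it exceeds $3/4$ with probability at most $\exp(-e^{d/18}/72)$.

By Lemma~\ref{lem:count} and Sauer's lemma, networks of size at most $M$ produce at most $\exp(\cc d^2(M+d)^4)$ maps $\zeta$. For $M=\lfloor e^{d/80}\rfloor$ the union bound over these maps tends to $0$ as $d\to\infty$. So for large $d$ some $\chi$ satisfies both $3\pi(0)\le-0.95$ and $3\pi^M(0)\ge-0.75$.
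\end{proof}

\begin{thebibliography}{AKRRW83}

\bibitem[AB99]{AB}
M.~Anthony and P.~L.~Bartlett, \emph{Neural network learning: Theoretical foundations}, Cambridge University Press, 1999.

\bibitem[AE76]{AE}
J.-P.~Aubin and I.~Ekeland, \emph{Estimates of the duality gap in nonconvex optimization}, Mathematics of Operations Research \textbf{1} (1976), 225--245.

\bibitem[AKK99]{AKK}
S.~Arora, D.~Karger and M.~Karpinski, \emph{Polynomial time approximation schemes for dense instances of NP-hard problems}, Journal of Computer and System Sciences \textbf{58} (1999), 193--210.

\bibitem[AKRRW83]{AKRRW}
R.~J.~Aumann, Y.~Katznelson, R.~Radner, R.~W.~Rosenthal and B.~Weiss, \emph{Approximate purification of mixed strategies}, Mathematics of Operations Research \textbf{8} (1983), 327--341.

\bibitem[AS26]{AS}
A.~Arandjelovi\'c and U.~Schmock, \emph{Algorithmic trading and stochastic integration}, Preprint arXiv:2609.31578 (2026).

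\bibitem[BGR23]{BGR}
F.~Biagini, L.~Gonon and T.~Reitsam, \emph{Neural network approximation for superhedging prices}, Mathematical Finance \textbf{33} (2023), 146--184.

\bibitem[BGTW19]{BGTW}
H.~Buehler, L.~Gonon, J.~Teichmann and B.~Wood, \emph{Deep hedging}, Quantitative Finance \textbf{19} (2019), 1271--1291. Numbering refers to arXiv:1802.03042.

\bibitem[Bla56]{Bla}
D.~Blackwell, \emph{An analog of the minimax theorem for vector payoffs}, Pacific Journal of Mathematics \textbf{6} (1956), 1--8.

\bibitem[BLOPW23]{BLOPW}
J.~F.~Bonnans, K.~Liu, N.~Oudjane, L.~Pfeiffer and C.~Wan, \emph{Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution}, SIAM Journal on Optimization \textbf{33} (2023).

\bibitem[GHJW23]{GHJW}
P.~Grohs, F.~Hornung, A.~Jentzen and P.~von Wurstemberger, \emph{A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations}, Memoirs of the American Mathematical Society \textbf{284} (2023).

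\bibitem[Gon24]{Gon}
L.~Gonon, \emph{Deep neural network expressivity for optimal stopping problems}, Finance and Stochastics \textbf{28} (2024), 865--910.

\bibitem[HFG26]{HFG}
G.~He, D.~Filipovi\'c and L.~Gonon, \emph{Random feature neural networks for stochastic optimal control}, Preprint arXiv:2611.30804 (2026).

\bibitem[JKK25]{JKK}
A.~Jentzen, K.~Kleinberg and T.~Kruse, \emph{Deep neural networks can provably solve Bellman equations for Markov decision processes without the curse of dimensionality}, Preprint arXiv:2506.22851 (2025).

\bibitem[KLS26]{KLS}
A.~Kratsios, G.~Livieri and P.~Schmocker, \emph{NeuralChaos: Optimal adapted approximation of square integrable predictable processes}, Preprint arXiv:2607.14361 (2026).

\bibitem[KMN02]{KMN}
M.~Kearns, Y.~Mansour and A.~Y.~Ng, \emph{A sparse sampling algorithm for near-optimal planning in large Markov decision processes}, Machine Learning \textbf{49} (2002), 193--208.

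\bibitem[LZ17]{LZ}
G.~Lan and Z.~Zhou, \emph{Dynamic stochastic approximation for multi-stage stochastic optimization}, arXiv:1707.03324 (2017).

\bibitem[Sio58]{Sio}
M.~Sion, \emph{On general minimax theorems}, Pacific Journal of Mathematics \textbf{8} (1958), 171--176.

\bibitem[Yar17]{Yar}
D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks \textbf{94} (2017), 103--114.

\bibitem[YW26]{YW}
J.~Ye and H.~Y.~Wong, \emph{Duality and DeepMartingale for high-dimensional optimal switching: Computable upper bounds and approximation-expressivity guarantees}, Preprint arXiv:2604.08080 (2026).

\end{thebibliography}

\end{document}
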